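\documentclass[twoside,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dif}{\,\mathrm{d}}

\begin{document}

\title{Geodesic distance on random manifolds\\ of high latent dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Gaussian process decoder induces a random metric on its latent space, and in practice this metric is replaced by its expectation. For a fixed curve the relative error in expected length is $O(1/n)$, where $n$ is the data dimension, whatever the latent dimension $d$. We show that geodesic distances are instead governed by the ratio $d/n$, and that they undergo a phase transition. For the RBF kernel, the relative error at long range is of order $(d/n)^{2/3}$, uniformly in $2\le d\le n$. Distances grow linearly if and only if $d\le n$, and the growth rate tends to zero as $d/n\to1$. When $d/n$ tends to a limit above $5/4$, the geodesic distance between two points is, with high probability, exactly the Euclidean distance between their images.
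\end{abstract}

\section{Introduction}

\emph{Latent space geometry} measures the distance between two latent points along the data manifold. When the decoder $f:\RR^d\to\RR^n$ is a stochastic process, as in the \emph{Gaussian process latent variable model} (GPLVM) \cite{L05}, this distance is random. The usual remedy is to replace the pullback metric by its expectation and to compute the geodesics of the latter \cite{AHH18,THVL14}. Eklund and Hauberg \cite{EH19} justified this step for decoders with independent coordinates: the expected length of a fixed curve equals its length in the expected metric, up to a relative error $O(1/n)$. Pouplin et al.\ \cite{PEEH23} identified the expected length with a Finsler metric and obtained the same rate.

A shortest path, however, is chosen after the manifold has been drawn, and every latent dimension gives it one more direction in which to look for shortcuts. The estimate for fixed curves does not involve $d$, and it leaves three questions open:
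\begin{itemize}
\item \textbf{Accuracy:} how large must $n$ be, in terms of $d$, for the expected metric to predict distances?
\item \textbf{Threshold:} for which $d$ and $n$ do distances grow in proportion to the latent separation?
\item \textbf{Collapse:} what is the distance when they do not?
\end{itemize}

We write $\alpha=d/n$ and assume $d\ge2$. The closed ball of radius $R$ about the origin is $B_R$, and $e$ is the first coordinate vector. The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise they are absolute, and in particular independent of $d$ and $n$.

\textbf{Random projections} preserve the lengths of all curves in a bounded region once $n$ is large compared with $d$ times the logarithm of the size of the region \cite{BW09,C08,LGG16}. Similarly, a fixed compact manifold is recovered from its Gaussian embeddings as $n\to\infty$ \cite{KTA17}. These results deteriorate as the region grows, and they do not say when distances are distorted.

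\textbf{First passage percolation} describes distances at long range. For stationary random Riemannian metrics with finite range of dependence there is a shape theorem \cite{LW10}. In a fixed dimension, Kerstein and Ashurst \cite{KA92} predicted that disorder of strength $\sigma$ shortens long distances by a fraction of order $\sigma^{4/3}$. Mayo and Kerstein derived this law from a forced Burgers equation \cite{MK07} and gave replica bounds on its prefactor \cite{MK08}. With $\sigma=n^{-1/2}$, it suggests the exponent $2/3$ found below. We know of no earlier result on the geodesic distance of a random decoder when $d$ is comparable to $n$.

\textbf{In this paper}, we answer the three questions for the GPLVM prior with RBF kernel, normalized so that the expected metric is Euclidean. Let $D(x,y)$ be the geodesic distance, and let $\tau(d,n)$ be the limit of $\EE D(x,y)/|x-y|$ as $|x-y|\to\infty$.
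\begin{itemize}
\item For all $2\le d\le n$ we have $c\,\alpha^{2/3}\le1-\tau\le C\alpha^{2/3}$ (Theorem~\ref{thm:rate}). So the expected metric is asymptotically correct if and only if $d/n\to0$.
\item We have $\tau>0$ if and only if $d\le n$ (Theorem~\ref{thm:threshold}). When $d\le n$ grow proportionally, $\tau\le\sqrt{1-\alpha}+o(1)$ (Theorem~\ref{thm:critical}). The lower bound that we prove for $\tau$ is dimension-free as long as $\alpha$ stays below a constant less than $1$.
\item When $\alpha$ tends to a limit above $1$, with high probability $D(x,y)\le|f(x)|+|f(y)|$ throughout an exponentially large ball. If the limit exceeds $5/4$, then for a given pair of points, with high probability,
\[
D(x,y)=|f(x)-f(y)|
\]
(Theorem~\ref{thm:flat} and Example~\ref{ex:flat}). The geodesic distance is then just the distance in the data space.
\end{itemize}

Sec.~\ref{sec:model} introduces the model and the common tools. We then treat $n\gg d$ (Sec.~\ref{sec:high}), $n$ close to $d$ (Sec.~\ref{sec:low}) and $n<d$ (Sec.~\ref{sec:over}). These three sections can be read independently.

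\section{Gaussian random manifolds}\label{sec:model}

\subsection{Definitions}

Let $\Phi(z)=e^{-|z|^2/2}(z^\nu/\sqrt{\nu!})_\nu\in\ell^2$, where $\nu$ runs over all multi-indices, so that $\ip{\Phi(x)}{\Phi(y)}=e^{-|x-y|^2/2}$. Let $G$ be a matrix with $n$ rows, one column for each $\nu$, and independent $N(0,1/n)$ entries. Our decoder is
\[
f=G\Phi:\RR^d\to\RR^n .
\]
Its coordinates are independent Gaussian processes with RBF kernel. Other choices of variance and length scale only rescale the two spaces. The sample paths are smooth, and the law of $f$ is invariant under Euclidean motions. We write $J$ for the Jacobian and $M=J^TJ$ for the pullback metric. Then $\EE M=\Id$.

\begin{definition}
The length of a Lipschitz curve $\gamma$ is $\ell(\gamma)=\int|J(\gamma)\gamma'|\dif t$. The distance $D(x,y)$ is the infimum of $\ell$ over curves from $x$ to $y$. The \emph{time constant} is
\[
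\tau=\tau(d,n)=\lim_{R\to\infty}\frac{\EE D(0,Re)}{R}.
\]
\end{definition}

We do not assume that $f$ is an immersion, so $D$ is a continuous pseudometric. Clearly $D(x,y)\ge|f(x)-f(y)|$. By subadditivity the limit defining $\tau$ exists and is an infimum, so
\begin{equation}\label{eq:inf}
\EE D(x,y)\ge\tau|x-y|\qquad\text{for all }x,y .
\end{equation}
Since $f$ is mixing, Kingman's subadditive ergodic theorem \cite{K73} gives $D(0,Re)/R\to\tau$ in probability.

\begin{example}\label{ex:fixed}
For a unit vector $v$, the variable $n|J(z)v|^2$ is chi-squared with $n$ degrees of freedom. Hence the expected length of a fixed curve is between $1-1/n$ and $1$ times its Euclidean length, as in \cite{EH19}. This holds for every $d$, even for $d>n$.
\end{example}

\subsection{Gaussian estimates}

We use two standard inequalities \cite{V18}. First, if a function $F$ of $G$ is $\lambda$-Lipschitz in the Hilbert--Schmidt norm, then
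\begin{equation}\label{eq:conc}
\PP(|F-\EE F|>t)\le2e^{-nt^2/(2\lambda^2)}.
\end{equation}
Second, if $Q$ is a symmetric trace class operator on $\ell^2$, then with probability at least $1-2e^{-u}$,
\begin{equation}\label{eq:bernstein}
|\tr(GQG^T)-\tr Q|\le C\big(\|Q\|_\HS\sqrt{u/n}+\|Q\|\,u/n\big).
\end{equation}

Let $a$ and $a'$ be derivatives of $\Phi$ of order at most four along unit vectors, taken at $x$ and $y$. Differentiating the kernel gives
\begin{equation}\label{eq:decay}
|\ip a{a'}|\le Ce^{-|x-y|^2/4}.
\end{equation}
The same computation shows that the matrices
\begin{equation}\label{eq:goe}
A^{(i)}(z)=\nabla^2f_i(z)+f_i(z)\Id,\qquad i=1,\dots,n,
\end{equation}
satisfy $\EE A^{(i)}_{jk}A^{(i)}_{lm}=(\delta_{jl}\delta_{km}+\delta_{jm}\delta_{kl})/n$. So at a fixed point $z$ they are independent GOE matrices. They are also independent of $f(z)$ and $J(z)$, which are independent of each other.

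Call a finite family of sets $E_i\subset\RR^d$ \emph{sparse} if $\sum_je^{-\dist(E_i,E_j)^2/4}\le20$ for every $i$.

\begin{lemma}\label{lem:gauss}
(a) For $R\ge2$, let $V_R$ be the largest operator norm on $B_R$ of $f$ and of its derivatives of order at most three. Then $\EE V_R\le C(1+\sqrt{\alpha\log R})$, and $V_R$ is a $C$-Lipschitz function of $G$.

(b) If $\gamma_1,\dots,\gamma_p$ is a sparse family of curves of Euclidean length at most $\Lambda$, then $\sum_i\ell(\gamma_i)$ is $C\Lambda\sqrt p$-Lipschitz in $G$. If $E_1,\dots,E_p$ is a sparse family of unit balls, then $\sum_i\sup_{E_i}\|J\|$ is $C\sqrt p$-Lipschitz in $G$.
\end{lemma}

\begin{proof}
In (a) we take the supremum of $\ip\lambda{Ga}$, where $|\lambda|=1$ and $a$ is a derivative of $\Phi$ along unit vectors at a point of $B_R$. By \eqref{eq:decay}, the vectors $\lambda\otimes a$ are bounded, and the logarithm of their $\varepsilon$-covering number is at most $Cn\log(C/\varepsilon)+Cd\log(CR/\varepsilon)$. Dudley's entropy bound \cite{V18} gives the claim.

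In (b), the sum of lengths is the supremum of the linear functionals $G\mapsto\sum_i\int\ip{\lambda_i(t)}{G(\Phi\circ\gamma_i)'(t)}\dif t$ over $|\lambda_i(t)|\le1$. By \eqref{eq:decay} and sparseness, each has squared norm at most $C\Lambda^2p$. The argument for balls is the same.
\end{proof}

\subsection{Separated pieces of a curve}

A long curve may return to the same region many times. The next lemma extracts pieces that account for almost all of its displacement, are far apart, and can be placed in few ways. It adapts the binary trees of crossings used in dependent percolation; see \cite{R15}.

Fix a maximal $1$-separated set $\mathcal N\subset\RR^d$ containing $0$. A ball of radius $s$ contains at most $(2s+1)^d$ of its points.

\begin{lemma}\label{lem:tree}
Let $r_0=r\ge10^4$ and $r_{k+1}=2r_k+\sqrt{r_k}$. Then $2^Kr\le r_K\le2^Kr(1+3r^{-1/2})$. Every curve that starts at $0$ and reaches distance $r_K$ contains $2^K$ non-overlapping subcurves, called \emph{leaves}, with the following properties.
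\begin{enumerate}
\item[(i)] Each leaf stays within distance $r$ of its starting point and ends at distance $r$ from it.
\item[(ii)] Given a leaf, the other leaves fall into groups $k=0,\dots,K-1$. Group $k$ consists of $2^k$ leaves at distance at least $\sqrt{r_k}$ from the given one.
\item[(iii)] Let the \emph{center} of a leaf be a point of $\mathcal N$ nearest to its starting point. As the curve varies, the list of centers takes at most $\exp(Cd\,2^K\log r)$ values.
\end{enumerate}
\end{lemma}

\begin{proof}
The bound on $r_K$ follows from $r_{k+1}=2r_k(1+r_k^{-1/2}/2)$. A piece of level $k$ is a subcurve stopped when it first reaches distance $r_k$ from its starting point. A piece of level $k+1$ starting at $a$ contains two pieces of level $k$. The first starts at $a$. The second starts at the last time that the parent is at distance $r_k+\sqrt{r_k}$ from $a$. The two are at distance at least $\sqrt{r_k}$ from each other. Descending from level $K$ to level $0$ gives (i) and (ii).

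For (iii), round the starting point of every piece to $\mathcal N$. Each of the $2^{K-k-1}$ pieces of level $k+1$ introduces one new point, for which there are at most $(2r_{k+1}+5)^d$ choices. Finally $\sum_k2^{K-k-1}\log(2r_{k+1}+5)\le C2^K\log r$.
\end{proof}

Suppose that we attach to each leaf at most $r$ sets, each lying within distance $2$ of it. By (ii), the sets attached to other leaves contribute at most
\begin{equation}\label{eq:cross}
\sum_{k\ge0}r_k\,e^{-(\sqrt{r_k}-4)^2/4}<\frac1{10}
\end{equation}
to the sum in the definition of sparseness.

\section{Expected distance in high codimension}\label{sec:high}

Bending a segment of length $L$ sideways by one unit costs about $1/L$. Choosing the best direction in which to bend gains about $\sqrt{\alpha L}$. The two balance at $L=\alpha^{-1/3}$, where the gain per unit length is $\alpha^{2/3}$. We first construct such shortcuts and then show that there are no substantially better ones. Throughout this section we write $z=(t,y)\in\RR\times\RR^{d-1}$.

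\subsection{Shortcuts}

\begin{lemma}\label{lem:shortcut}
If $d\le n$ and $R\ge C\alpha^{-1/3}$, then $\EE D(0,Re)\le(1-c\alpha^{2/3})R$.
\end{lemma}

\begin{proof}
By subadditivity it suffices to treat $R=L\in[C_0\alpha^{-1/3},2C_0\alpha^{-1/3}]$ for a large constant $C_0$. Let $\Phi_1$ be the feature map in one variable. Sorting the series for $f$ by the degree in $y$ gives
\[
f(t,y)=e^{-|y|^2/2}\Big(G_0\Phi_1(t)+\sum_{i=1}^{d-1}y_iG_i\Phi_1(t)+f_*(t,y)\Big).
\]
Here $G_0,\dots,G_{d-1}$ and $f_*$ are independent, the $G_i$ have independent $N(0,1/n)$ entries, and $f_*$ is centered with a law invariant under rotations of $y$.

Put $\varphi(t)=\sin(\pi t/L)$, $a=e^{-\varphi^2/2}$ and $b=\varphi a$. For a unit vector $U\in\RR^{d-1}$ let $\gamma_U(t)=(t,\varphi(t)U)$ and $\mathcal E(U)=\int_0^L|(f\circ\gamma_U)'|^2\dif t$. If $U$ is deterministic, then $\EE\mathcal E(U)=L+\pi^2/(2L)$. The cross term between $G_0$ and $G_i$ in $\mathcal E(U)$ is $2U_i\ip{G_0B}{G_i}_\HS$, where
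\[
B=\int_0^L(a\Phi_1)'\otimes(b\Phi_1)'\dif t .
\]

Let $\sigma=\|G_0B\|_\HS/\sqrt n$ and $\hat G=G_0B/\|G_0B\|_\HS$, and write $G_i=n^{-1/2}\xi_i\hat G+G_i^\perp$ with $G_i^\perp$ orthogonal to $\hat G$. Given $G_0$, the vector $\xi$ is standard Gaussian, and the $G_i^\perp$ are centered, identically distributed, and independent of each other and of $\xi$. Choose $U=-\xi/|\xi|$. Then $\sum_iU_iG_i=-n^{-1/2}|\xi|\hat G+G^\perp$, where, given $G_0$, the matrix $G^\perp$ has the law of $G_1^\perp$ and is independent of $\xi$. Comparing with a deterministic direction, we obtain
\[
\EE\mathcal E(U)=L+\frac{\pi^2}{2L}-2\,\EE\sigma\,\EE|\xi|+\frac{d-2}{n}\,\EE\int_0^L|\hat G(b\Phi_1)'|^2\dif t .
\]

By \eqref{eq:decay}, the kernel $\ip{(b\Phi_1)'(s)}{(b\Phi_1)'(t)}$ defines an operator of norm at most $C$. So the last integral is at most $C$. Since $|a'|,|b'|\le C/L$, we also have
\[
\|B\|_\HS^2=\int_0^L\!\!\int_0^L a(s)a(t)b(s)b(t)\,\psi(s-t)^2\dif s\dif t+O(1)\ge cL,
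\]
where $\psi(t)=(1-t^2)e^{-t^2/2}$. As $\EE\sigma^2=\|B\|_\HS^2/n$ and $\EE\sigma^4\le3(\EE\sigma^2)^2$, it follows that $\EE\sigma\ge c\sqrt{L/n}$. Moreover $\EE|\xi|\ge c\sqrt d$. Therefore
\[
\EE\mathcal E(U)\le L+5/L-c\sqrt{\alpha L}+C\alpha\le L-\alpha^{1/3}
\]
when $C_0$ is large. By the Cauchy--Schwarz inequality, $\EE\ell(\gamma_U)\le L-\alpha^{1/3}/2$.
\end{proof}

\subsection{Crossing a ball}

Let $r=\lceil\alpha^{-2}\rceil$ and $N=r-3$. A \emph{crossing} is a curve in $B_{r+1}$ that starts in $\{t\le1\}$ and reaches $\{t=N+1\}$. Let $(j,y_j)$ be its first point on the hyperplane $\{t=j\}$. Its $j$-th \emph{step}, for $1\le j\le N$, is the part from $(j,y_j)$ to $(j+1,y_{j+1})$, cut off after Euclidean length $2$ if it is longer. Let $Z$ be the infimum, over all crossings, of the sum of the lengths $\ell$ of the steps.

\begin{lemma}\label{lem:ball}
If $\alpha$ is below an absolute constant, then $\EE Z\ge(1-C\alpha^{2/3})N$.
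\end{lemma}

\begin{proof}
Since $Z\ge0$, it is enough to prove $Z\ge(1-C\alpha^{2/3})N$ with probability $1-C\alpha$.

\textbf{Uniform bounds.} Put $X=M_{11}-1$ and $\zeta=C\sqrt{\alpha\log(1/\alpha)}$. With probability $1-C\alpha$,
\begin{equation}\label{eq:unif}
\|M-\Id\|\le\zeta\quad\text{and}\quad|\nabla X|\le\zeta\qquad\text{on }B_{r+5}.
\end{equation}
Indeed, for a point $z$ and a unit vector $v$, both $v^TMv-1$ and $\partial_vX$ have the form in \eqref{eq:bernstein} with $\|Q\|_\HS\le C$. Apply that inequality with $u=Cd\log(1/\alpha)$ on an $\alpha$-net of pairs $(z,v)$. By Lemma~\ref{lem:gauss}(a), $V_{r+5}\le C$ with probability $1-e^{-n}$, and then passing from the net to all pairs costs at most $C\alpha$.

\textbf{Reduction to a directed problem.} Let $X_j(y)=\int_j^{j+1}X(t,y)\dif t$ and $\Delta_j=|y_{j+1}-y_j|$. We claim that on the event \eqref{eq:unif} the $j$-th step $\gamma$ satisfies
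\begin{equation}\label{eq:step}
\ell(\gamma)\ge1+\tfrac12X_j(y_j)+\tfrac18\min(\Delta_j^2,1)-11\zeta^2 .
\end{equation}
If the step was cut off, then $\ell(\gamma)\ge2\sqrt{1-\zeta}$, which is enough. Otherwise parametrize it by Euclidean arc length $s\in[0,1+x]$, where $0\le x\le1$, and let $v=\gamma'$. Then $\int|v-e|^2\dif s=2x$, so $\int|v-e|\dif s\le2\sqrt x$. In particular $\Delta_j\le2\sqrt x$ and $|\gamma(s)-(j+s,y_j)|\le2\sqrt x$. By \eqref{eq:unif},
\[
|Jv|\ge1+\tfrac12v^T(M-\Id)v-\zeta^2\ge1+\tfrac12X(\gamma(s))-\zeta|v-e|-\zeta^2 .
\]
We use $X(\gamma(s))\ge X(j+s,y_j)-2\zeta\sqrt x$ for $s\le1$, and $X\ge-\zeta$ for $s>1$. Integration gives
\[
\ell(\gamma)\ge1+\tfrac12X_j(y_j)+x-3\zeta\sqrt x-\tfrac12\zeta x-2\zeta^2\ge1+\tfrac12X_j(y_j)+\tfrac12x-11\zeta^2,
\]
which proves \eqref{eq:step}.

For a sequence $y=(y_j)$ put
\[
S(y)=\sum_{j=1}^NX_j(y_j),\qquad P(y)=\sum_{j=1}^N\min(\Delta_j^2,1).
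\]
It remains to show that, with probability $1-C\alpha$, every crossing satisfies
\begin{equation}\label{eq:polymer}
|S(y)|\le\tfrac14P(y)+C\alpha^{2/3}N .
\end{equation}

\textbf{Increments.} Let $\varrho(y,y')^2=\sum_{j\le N}\min(|y_j-y_j'|^2,1)$. Define $T_y:L^2[1,N+1]\to\ell^2$ by $T_yh=\int h(t)\,\partial_t\Phi(t,y_{\lfloor t\rfloor})\dif t$. Then $S(y)$ is the centered quadratic form in \eqref{eq:bernstein} for $Q=T_yT_y^*$. By \eqref{eq:decay} we have $\|T_y\|\le C$, $\|T_y\|_\HS=\sqrt N$ and $\|T_y-T_{y'}\|_\HS\le C\varrho(y,y')$. So for fixed sequences, each of the inequalities
\begin{equation}\label{eq:incr}
|S(y)-S(y')|\le C\Big(\varrho(y,y')\sqrt{\frac un}+\frac un\Big),\qquad|S(y)|\le C\Big(\sqrt{\frac{Nu}n}+\frac un\Big)
\end{equation}
holds with probability at least $1-2e^{-u}$.

\textbf{Chaining.} Let $L=2^{k_0}$ lie between $\frac12c_1\alpha^{-1/3}$ and $c_1\alpha^{-1/3}$. The small constant $c_1$ is chosen at the end, and $\alpha$ is taken small in terms of it. For $0\le k\le k_0$, fix a maximal $2^{-k}$-separated set in $\RR^{d-1}$, and split $\{1,\dots,N\}$ into consecutive blocks of length $2^{-k}L$, the last one possibly shorter. A \emph{sequence of level $k$} is constant on each block, with values $w_1,w_2,\dots$ in the net. With $w_0=0$, its weight is
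\[
H_k=4d\sum_{b\ge1}\log\big(2+2^k|w_b-w_{b-1}|\big).
\]
Counting net points in balls shows that $\sum_{w'}(2+2^k|w'-w|)^{-4d}\le1$ for every $w$. Hence $\sum e^{-H_k}\le1$, where the sum is over all sequences of level $k$.

Apply \eqref{eq:incr} to all pairs of sequences of levels $k$ and $k+1$ with $u=H_k+H_{k+1}+N/L$, and to all sequences of level $0$ with $u=H_0+N/L$. The total probability of failure is at most $2(k_0+1)e^{-N/L}\le\alpha$.

Now take a crossing, and put $P=P(y)$ and $W=N+L^2P$. Let $y^{(k)}$ be the sequence of level $k$ obtained by rounding, in each block, the first value of $y$. The Cauchy--Schwarz inequality within blocks gives
\[
\varrho(y,y^{(k)})^2\le2\cdot4^{-k}N+2(2^{-k}L)^2P=2\cdot4^{-k}W .
\]
To bound the weight, note that the first term in the sum defining $H_k$ is at most $L$ for small $\alpha$. Each later term is at most $\log4+\sum_j\log(1+2^k\Delta_j)$, with $j$ running over the preceding block. Here $\log(1+2^k\Delta_j)\le2^k\Delta_j$ if $\Delta_j\le1$. Otherwise it is at most $L$, because $\Delta_j\le2r+2$. Therefore
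\[
H_k(y^{(k)})\le Cd\big(2^kN/L+2^k\sqrt{NP}+LP\big)\le Cd\,2^kW/L .
\]
Summing \eqref{eq:incr} along $y^{(0)},\dots,y^{(k_0)}$ yields
\[
|S(y^{(k_0)})|\le CW\sum_{k=0}^{k_0}\Big(2^{-k/2}\sqrt{\alpha/L}+2^k\alpha/L\Big)\le C_1W\big(\sqrt{\alpha/L}+\alpha\big),
\]
where $C_1$ does not depend on $c_1$. Finally $|S(y)-S(y^{(k_0)})|\le N\zeta/L$ by \eqref{eq:unif}. Choose $c_1$ so that $C_1L^2(\sqrt{\alpha/L}+\alpha)\le1/4$. This proves \eqref{eq:polymer}.
\end{proof}

\subsection{The error of the expected metric}

\begin{theorem}\label{thm:rate}
There are absolute constants $c,C>0$ such that, for all $2\le d\le n$,
\[
c\,(d/n)^{2/3}\le1-\tau(d,n)\le C\,(d/n)^{2/3}.
\]
The same bounds hold for $1-\EE D(x,y)/|x-y|$: the upper bound for all $x\ne y$, and the lower bound whenever $|x-y|\ge C(n/d)^{1/3}$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:shortcut} and \eqref{eq:inf}, we only need $\tau\ge1-C\alpha^{2/3}$, and we may assume that $\alpha$ is small. Apply Lemma~\ref{lem:tree} with $r=\lceil\alpha^{-2}\rceil$. For each leaf, round the direction from its start to its end to a fixed $r^{-1}$-net of the unit sphere. In coordinates with origin at the center of the leaf and first axis in the rounded direction, the leaf is a crossing. Call the list of all centers and directions the \emph{record} of the curve. There are at most $\exp(Cd\,2^K\log r)$ records.

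For a record $\omega$, let $Z_\omega$ be the infimum, over curves with that record, of the total length of all steps of all leaves. Then $Z_\omega$ dominates a sum of $2^K$ variables with the law of $Z$, so $\EE Z_\omega\ge2^KN(1-C\alpha^{2/3})$. The $j$-th step of a leaf lies within distance $2$ of the $j$-th hyperplane. Together with \eqref{eq:cross}, this shows that the $2^KN$ steps of any curve form a sparse family. Hence $Z_\omega$ is $C\sqrt{2^KN}$-Lipschitz by Lemma~\ref{lem:gauss}(b).

By \eqref{eq:conc} and a union bound over records, with probability tending to one as $K\to\infty$,
\[
D(0,r_Ke)\ge\min_\omega Z_\omega\ge2^KN\Big(1-C\alpha^{2/3}-C\sqrt{\alpha\log(r)/N}\Big).
\]
Since $r_K\le2^Kr(1+3\alpha)$ and $N=r-3$, the claim follows.
\end{proof}

Thus a relative accuracy $\varepsilon$ at all separations requires $n$ of order $d\,\varepsilon^{-3/2}$, and this is also enough. For a fixed curve, $n=\varepsilon^{-1}$ suffices.

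\section{Expected distance in low codimension}\label{sec:low}

\subsection{The threshold}

\begin{theorem}\label{thm:threshold}
If $d>n$, then $\tau(d,n)=0$. If $d\le n$, then
\[
\tau(d,n)\ge(2\kappa)^{-C\kappa}>0,\qquad\text{where }\kappa=\frac n{n-d+1}.
\]
\end{theorem}

The first part uses a map built from distance functions, as in the volume inequalities of Besicovitch and of Burago and Ivanov \cite{BI95}. The second part compares two dimensions. A curve has $d-1$ degrees of freedom each time it meets a sphere, and it must satisfy $n$ conditions there to keep $f$ nearly constant.

\begin{proof}
\textbf{The case $d>n$.} Suppose that $\tau>0$. The map $u(x)=(\tau|x-e_i|)_{i\le d}$ is a diffeomorphism on a small closed ball $B$ about $0$. Define Lipschitz maps $u_R:B\to\RR^d$ by
\[
u_R(x)=\big(R^{-1}D(Rx,Re_i)\big)_{i\le d}.
\]
For each $x$, we have $u_R(x)\to u(x)$ in probability. Wherever $u_R$ is differentiable, the derivative of each coordinate in a direction $v$ is at most $|J(Rx)v|$ in absolute value. This has two consequences.

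First, $\EE\int_B|\nabla u_R|^{2d}$ is bounded in $R$. By Morrey's inequality, $u_R\to u$ uniformly on $B$ in probability. By a degree argument, $u_R(B)$ then contains a ball with probability tending to one. Second, $\nabla u_R(x)$ vanishes on $\ker J(Rx)\ne\{0\}$, so $u_R(B)$ is a null set by the area formula. This is a contradiction.

\textbf{The case $d\le n$.} Let $q=\lceil2\kappa\rceil+10^4$ and $r=3q+4$, and let $\delta>0$ be small. Apply Lemma~\ref{lem:tree}. Each leaf meets the spheres of radii $3,6,\dots,3(q+1)$ about its center. Round its first point on each sphere to a $\delta$-net of that sphere, which gives points $w_1,\dots,w_{q+1}$. By comparing volumes, the nets can be chosen with at most $2d(1+2r/\delta)^{d-1}\le(Cr/\delta)^{d-1}$ points. The \emph{record} of the curve is now the list of all these points. There are at most $\exp(2^Kh)$ records, where
\[
h=Cd\log r+(q+1)(d-1)\log(Cr/\delta).
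\]

Put $p=q2^K$. By \eqref{eq:cross}, the unit balls about the points of a record form a sparse family. Lemma~\ref{lem:gauss}, \eqref{eq:conc} and a union bound show the following, with probability tending to one as $K\to\infty$: for every record, the sum of $\sup\|J\|$ over these balls is at most $Cp\sqrt{\log(r/\delta)}$. On this event, the record of a curve with $\ell\le\delta p$ satisfies
\begin{equation}\label{eq:small}
\sum_{\text{leaves}}\ \sum_{j=1}^q|f(w_{j+1})-f(w_j)|\le\delta'p,\qquad\delta'=C\delta\sqrt{\log(r/\delta)} .
\end{equation}

Fix a record. The matrix $(e^{-|w-w'|^2/2})$ indexed by its points has off-diagonal row sums below $1/2$, again by \eqref{eq:cross}. So it is at least $\frac12\Id$. Condition on the value $f(w_1)$ in each leaf. The remaining values then have a joint density bounded by $(n/\pi)^{np/2}$. The same holds for the $p$ increments, since the change of variables has determinant one. By Markov's inequality, \eqref{eq:small} has probability at most
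\[
e^{np}\Big((n/\pi)^{n/2}\int_{\RR^n}e^{-n|x|/\delta'}\dif x\Big)^p\le(C\delta')^{np}.
\]

Because $q\ge2\kappa$, we have $nq-(q+1)(d-1)\ge nq/(2\kappa)$. The expected number of records satisfying \eqref{eq:small} is therefore at most
\[
\exp\Big(np\Big[C\log r+C\log\log\frac1\delta-\frac1{2\kappa}\log\frac1\delta\Big]\Big).
\]
The bracket is negative for $\delta=(2\kappa)^{-C'\kappa}$ with $C'$ large. Hence $D(0,r_Ke)\ge\delta q2^K$ with probability tending to one, and $\tau\ge\delta/8$.
\end{proof}

\subsection{Approaching the threshold}

The cheapest way to advance along the first coordinate is to move in the direction $M^{-1}e$. At a typical point this costs $(M^{-1})_{11}^{-1/2}\approx\sqrt{1-\alpha}$ per unit of progress. The difficulty is that a curve following this rule could be drawn to atypical points. We exclude this by finding a weight for which the flow is almost incompressible.

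\begin{theorem}\label{thm:critical}
If $d,n\to\infty$ with $d\le n$ and $d/n\to\alpha_\infty\in(0,1]$, then
\[
\limsup\tau(d,n)\le\sqrt{1-\alpha_\infty}.
\]
\end{theorem}

\begin{proof}
Fix small $\eta,\varepsilon>0$ and a large $T$. In this proof, constants may depend on $\eta,\varepsilon$ and $\alpha_\infty$, and those written $C_T$ may also depend on $T$. Put
\[
\Theta=(M+\eta\Id)^{-1},\qquad b=\Theta e,\qquad\beta=\frac{\EE\tr\Theta}n,\qquad\rho=e^{-n\beta|f|^2/2}.
\]
By the Marchenko--Pastur theorem, $\EE\Theta_{11}=\EE\tr\Theta/d$ converges to a limit $\mu_\eta$, and $1/\mu_\eta\to1-\alpha_\infty$ as $\eta\to0$. Call a point \emph{bad} if $\Theta_{11}<\mu_\eta-\varepsilon$ there. Since $\Theta_{11}$ is a $C$-Lipschitz function of $J$, the origin is bad with probability at most $e^{-cd}$ for large $d$.

Let $\QQ$ be the probability measure with density $\rho(0)/\EE\rho(0)$. As $\beta\le1/\eta$ and $\EE\rho(0)=(1+\beta)^{-n/2}$, we have $\QQ\le e^{C_1d}\,\PP$ for some $C_1$. The law of $J(0)$ is the same under $\QQ$ and $\PP$.

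\textbf{The divergence.} We differentiate $\Theta$ and substitute $\nabla^2f_i=A^{(i)}-f_i\Id$ from \eqref{eq:goe}. This gives
\begin{equation}\label{eq:div}
\frac{\dv(\rho b)}\rho=(\tr\Theta-n\beta)\ip f{Jb}+\ip f{J\Theta b}-\Gamma,
\end{equation}
where
\[
\Gamma=\sum_{i=1}^n\Big[(Jb)_i\tr(\Theta A^{(i)})+\ip{\Theta\nabla f_i}{A^{(i)}b}\Big].
\]
At a fixed point and given $J$, the variable $\Gamma$ is a centered Gaussian of variance at most
\[
\frac4n\big(|Jb|^2\|\Theta\|_\HS^2+\|J\Theta\|_\HS^2|b|^2\big)\le C .
\]
Also $\tr\Theta$ is $C\sqrt d$-Lipschitz in $J$, so $\PP(|\tr\Theta-n\beta|>t)\le2e^{-ct^2}$ by \eqref{eq:conc}.

Let $\mathcal G$ be the event that $V_{T/\eta}\le C\sqrt{\log T}$ and that \eqref{eq:div} is at most $C_T\sqrt{d\log d}$ in absolute value throughout $B_{T/\eta}$. For suitable constants and large $d$, we have $\PP(\mathcal G)\ge1-e^{-2C_1d}$. Indeed, the first condition follows from Lemma~\ref{lem:gauss}(a). It makes \eqref{eq:div} Lipschitz with constant $C_Td^C$, so the second follows from the two tail bounds on a net of $\exp(C_Td\log d)$ points. In particular $\QQ(\mathcal G)\to1$.

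\textbf{The flow.} Let $z_t(x)$ be the flow of $b$. Its speed is at most $1/\eta$. Let $\mathcal G_x$ be the translate of the event $\mathcal G$ to the point $x$. On $\mathcal G_x$, Liouville's formula gives
\[
\rho(x)\le e^{C_T\sqrt{d\log d}}\,\rho(z_t(x))\det\nabla z_t(x)\qquad\text{for }t\le T .
\]
Multiply by the indicator that $\mathcal G_x$ holds and $z_t(x)$ is bad, and average over $x\in B_s$. Change variables on the right, take expectations, and let $s\to\infty$. By stationarity,
\[
\QQ\big(\mathcal G\text{ holds and }z_t(0)\text{ is bad}\big)\le e^{C_T\sqrt{d\log d}}\,\QQ(0\text{ is bad})\longrightarrow0
\]
uniformly in $t\le T$. Let $\gamma(t)=z_t(0)$ for $0\le t\le T$. By Fubini's theorem, with $\QQ$-probability tending to one, $\mathcal G$ holds and $\gamma$ spends time at most $\varepsilon T$ at bad points. This event therefore has $\PP$-probability at least $\frac12e^{-C_1d}$.

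On this event, the first coordinate of $\gamma(T)$ is
\[
\Pi=\int_0^T\Theta_{11}(\gamma(t))\dif t\ge(1-\varepsilon)(\mu_\eta-\varepsilon)T .
\]
Since $|Jb|^2\le\Theta_{11}$, we have $\ell(\gamma)\le\sqrt{T\Pi}$. Moreover $\Theta_{11}\ge c/\log T$ along $\gamma$. So $\gamma$ is a graph over the first coordinate, with Euclidean length at most $\Lambda=C\log T$ over each unit interval.

\textbf{From one curve to the time constant.} For $y\in\mathcal N\cap B_{T/\eta+1}$, let $F_y$ be the infimum of $\ell$ over all such graphs that start at $0$ and end within distance $1$ of $y$. We ignore those $y$ for which there is no such graph. By \eqref{eq:inf} and Lemma~\ref{lem:gauss}(a), $\EE F_y\ge\tau|y|-C$. The parts of a graph over unit intervals form a sparse family, so $F_y$ is $C\Lambda\sqrt T$-Lipschitz. There are at most $(CT)^d$ points $y$. Hence, with probability at least $1-e^{-2C_1d}$,
\[
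F_y\ge\tau|y|-C\sqrt T(\log T)^{3/2}\qquad\text{for all }y .
\]
For large $d$, this event intersects the one found above. On the intersection, $\tau\Pi\le\sqrt{T\Pi}+C\sqrt T(\log T)^{3/2}$. Thus
\[
\limsup\tau\le\big((1-\varepsilon)(\mu_\eta-\varepsilon)\big)^{-1/2}+CT^{-1/2}(\log T)^{3/2}.
\]
Let $T\to\infty$, then $\varepsilon\to0$, and finally $\eta\to0$.
\end{proof}

\section{Overcomplete latent spaces}\label{sec:over}

When $d>n$, a curve can move at no cost inside a fiber of $f$. We show that this freedom allows straight segments in the data space to be lifted to the latent space. The obstructions are singular points of very low index, and these are extremely rare.

The mechanism is the one behind the threshold energy of random landscapes \cite{ABC13,BD07}. The control of the Hessian at all points at once follows Subag \cite{S21}, and Montanari and Subag \cite{MS23} used Hessian descent to solve systems of random equations. Here we also have to follow a prescribed segment and to arrive at a prescribed latent point.

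\subsection{Lifting segments}

\begin{lemma}\label{lem:lift}
Let $\Sigma$ be a closed connected manifold, and let $F:\Sigma\to\RR^n$ be a smooth map whose differential is surjective on a dense set. Let $p$ be a regular value of $F$. Assume that, whenever $z\in\Sigma$ and $\lambda\ne0$ satisfy
\[
\lambda\cdot\mathrm dF_z=0\qquad\text{and}\qquad\lambda\cdot(F(z)-p)>0,
\]
the Hessian of $\lambda\cdot F$ at $z$ is negative definite on a two-dimensional subspace of $\ker\mathrm dF_z$. Then the distance $D_F$ induced by $F$ satisfies
\[
D_F(x,y)\le|F(x)-p|+|F(y)-p|\qquad\text{for all }x,y\in\Sigma .
\]
\end{lemma}

\begin{proof}
\textbf{The fiber is connected.} Let $h=|F-p|$. At a critical point of $h^2$ with $h>0$, the assumption applies with $\lambda=F-p$. So the Hessian of $h^2$ has at least two negative eigenvalues there. In particular $\min h=0$, and $F^{-1}(p)$ is not empty.

For small $\delta$, the map $F$ is a trivial fibration over the closed ball of radius $\delta$ about $p$. Thus $\{h\le\delta\}$ has as many components as $F^{-1}(p)$, and $h^2$ has no critical points with $0<h\le\delta$. By a $C^2$-small perturbation supported in $\{h>\delta\}$, we make $h^2$ a Morse function on that set. By compactness, all its critical points there have index at least two. So $\Sigma$ has the homotopy type of $\{h\le\delta\}$ with cells of dimension at least two attached \cite{M63}. Such cells do not change the number of components. Hence $F^{-1}(p)$ is a connected manifold, and $D_F$ vanishes between any two of its points.

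\textbf{Reaching the fiber.} It remains to show that the continuous function $u(z)=D_F(z,F^{-1}(p))$ is at most $h$. Let $\theta$ be a regular value of the map $\pi=(F-p)/h$ from $\{h>0\}$ to the unit sphere. Let $Y=\pi^{-1}(\theta)$. This manifold is mapped by $F$ into the ray from $p$ in the direction $\theta$.

From every $z\in Y$ there starts a short smooth curve in $Y$ along which $h$ is strictly decreasing. This is clear if $z$ is not a critical point of $h|_Y$. If it is, Lagrange multipliers give a vector $\lambda\in\theta+\theta^\perp$ with $\lambda\cdot\mathrm dF_z=0$. On $Y$ we have $h=\lambda\cdot(F-p)$, and $\ker\mathrm dF_z\subseteq T_zY$. So the assumption provides a direction in which the Hessian of $h|_Y$ is negative, and we leave $z$ in that direction. In either case the length of the image curve equals the decrease of $h$. If the curve ends at $z'$, then
\[
u(z)\le u(z')+h(z)-h(z')\qquad\text{and}\qquad h(z')<h(z).
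\]
Hence, for any $a>1$, the maximum of $u-ah$ on the compact set $Y\cup F^{-1}(p)$ is not attained on $Y$. The maximum is therefore $0$, and letting $a\to1$ gives $u\le h$ on $Y$.

The map $\pi$ is open near each point where $\mathrm dF$ is surjective. By Sard's theorem, the union of the manifolds $Y$ is thus dense in $\{h>0\}$. By continuity, $u\le h$ everywhere.
\end{proof}

\subsection{Negative directions along fibers}

Write $m=d-n$ and $s=\sqrt{m/n}$. For $\lambda\in\RR^n$ let $A(z,\lambda)=\sum_i\lambda_iA^{(i)}(z)$.

\begin{lemma}\label{lem:hessian}
For every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ with the following property. Let $R\ge1$, $m>0$ and $m^2\ge C_\varepsilon d\log(dR)$. With probability at least $1-e^{-d}$, for every $z\in B_{3Rd^2}$ and every unit vector $\lambda$, we have $\|J(z)\|\le d$, and there is a three-dimensional subspace of $\ker J(z)$ on which
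\[
A(z,\lambda)\le-(2-\varepsilon/2)\,s\Id .
\]
\end{lemma}

\begin{proof}
Since $m<d$, the hypothesis forces $m$ and $d$ to be large and gives $\log(dR)\le d/C_\varepsilon$. By Lemma~\ref{lem:gauss}(a) and \eqref{eq:conc}, we have $V_{3Rd^2}\le d$ with probability $1-e^{-cd^2}$. We next prove two estimates at a fixed pair $(z,\lambda)$.

\textbf{Many negative eigenvalues.} By \eqref{eq:goe}, the restriction $A_0$ of $A(z,\lambda)/s$ to $\ker J(z)$ is an $m\times m$ GOE matrix with off-diagonal variance $1/m$. Let $\phi$ equal $1$ below $-2+\varepsilon/8$, equal $0$ above $-2+\varepsilon/4$, and be linear in between. By Wigner's theorem, $\EE\tr\phi(A_0)/m$ tends to a limit $2\eta>0$. The function $\tr\phi$ is $C\sqrt m/\varepsilon$-Lipschitz in the Hilbert--Schmidt norm \cite{AGZ10}. By Gaussian concentration, with probability $1-e^{-c_\varepsilon m^2}$ the matrix $A_0$ has at least $\eta m$ eigenvalues below $-2+\varepsilon/4$.

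\textbf{Few small singular values.} Let $j=\lfloor\eta m/2\rfloor$ and $\delta=d^{-3}$. Suppose that $j$ of the $n$ singular values of $J(z)$ are at most $\delta$. Then $|J^Tv|\le\delta|v|$ on a $j$-dimensional subspace of $\RR^n$. Choose a set $I$ of $j$ coordinates on which a basis matrix of this subspace has a minor of largest absolute value. By Cramer's rule, the subspace has a basis $e_i+\sum_{k\notin I}c_{ik}e_k$, $i\in I$, with $|c_{ik}|\le1$. So each row of $J$ indexed by $I$ is within $\delta\sqrt n$ of the span of the rows outside $I$. Given the rows outside $I$, these $j$ events are independent, and each has probability at most $(\delta n)^{m+j}\le d^{-2m}$. Summing over $I$ bounds the probability by $n^jd^{-2mj}\le e^{-c_\varepsilon m^2}$.

\textbf{All points.} Take a $d^{-7}$-net of the pairs $(z,\lambda)$, with at most $(dR)^{Cd}$ elements. If $C_\varepsilon$ is large, then with probability at least $1-e^{-d}$ both estimates hold throughout the net and $V_{3Rd^2}\le d$.

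Let $(z_0,\lambda_0)$ be the net element nearest to a given pair $(z,\lambda)$. Then $\|J(z)-J(z_0)\|\le d^{-6}$, so $J(z)$ has fewer than $j$ singular values in $(0,\delta/2)$. Let $U_0\subseteq\ker J(z_0)$ be spanned by the eigenvectors from the first estimate. Let $U\subseteq U_0$ consist of the vectors orthogonal to all right singular vectors of $J(z)$ with singular value in $(0,\delta/2)$. Then $\dim U\ge\eta m-j\ge3$.

A unit vector $v\in U$ satisfies $|J(z)v|\le d^{-6}$, so it lies within $2d^{-6}/\delta=2d^{-3}$ of $\ker J(z)$. We also have $\|A(z,\lambda)\|\le2d$ and $\|A(z,\lambda)-A(z_0,\lambda_0)\|\le Cd^{-6}$. So the projection of $U$ onto $\ker J(z)$ has the same dimension as $U$, and on it
\[
A(z,\lambda)\le\big(-(2-\varepsilon/4)s+Cd^{-2}\big)\Id .
\]
Since $s\ge d^{-1/2}$, this proves the lemma.
\end{proof}

\subsection{The exact distance}

\begin{theorem}\label{thm:flat}
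For every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ with the following property. Let $R\ge1$, suppose that $d-n\ge C_\varepsilon\sqrt{d\log(dR)}$, and put
\[
r_*=(2-\varepsilon)\sqrt{d/n-1}.
\]
With probability at least $1-e^{-d}$, all $x,y\in B_R$ satisfy
\[
|f(x)-f(y)|\le D(x,y)\le\min_{|p|\le r_*}\big(|f(x)-p|+|p-f(y)|\big).
\]
In particular $D(x,y)\le|f(x)|+|f(y)|$. Moreover, $D(x,y)=|f(x)-f(y)|$ whenever the segment from $f(x)$ to $f(y)$ meets the ball $\{|p|\le r_*\}$.
\end{theorem}

\begin{proof}
We work on the event of Lemma~\ref{lem:hessian}. By continuity it suffices to treat a countable dense set of pairs $x,y$. For each pair, fix a sphere $\Sigma\subset B_{3Rd^2}$ of radius $Rd^2$ through both points, and let $F=f|_\Sigma$. Since $d-1\ge n$, almost surely $\mathrm dF$ is surjective on a dense subset of each of these spheres.

Let $p$ be a regular value of $F$ with $|p|\le r_*$. Suppose that a point $z\in\Sigma$ and a unit vector $\lambda$ satisfy $\lambda\cdot\mathrm dF_z=0$ and $\lambda\cdot(F(z)-p)>0$. Then $-\lambda\cdot f(z)\le r_*$. The curvature of $\Sigma$ changes the Hessian of $\lambda\cdot f$ by at most $\|J(z)\|/(Rd^2)\le1/d$. So for a unit vector $v\in T_z\Sigma$,
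\[
\operatorname{Hess}(\lambda\cdot F)(v,v)\le v^TA(z,\lambda)v+r_*+1/d .
\]
The subspace from Lemma~\ref{lem:hessian} meets $T_z\Sigma$ in dimension at least two. On the intersection, the right side is at most $-\varepsilon s/2+1/d<0$. Lemma~\ref{lem:lift} therefore gives
\[
D(x,y)\le D_F(x,y)\le|f(x)-p|+|p-f(y)| .
\]
Regular values are dense by Sard's theorem, so this holds for all $|p|\le r_*$.
\end{proof}

\begin{example}\label{ex:flat}
Let $n\to\infty$ and $d/n\to\alpha_\infty\in(1,\infty)$. The theorem then applies with $R=e^{cn}$, where $c>0$ depends on $\alpha_\infty$ and $\varepsilon$. Take deterministic points $x,y\in B_R$. By the law of large numbers, $|f(x)|$ and $|f(y)|$ tend to $1$ in probability. So $D(x,y)\le2+o(1)$ with high probability, even if the points are exponentially far apart.

If $\alpha_\infty>5/4$, we can choose $\varepsilon$ so that $r_*$ tends to a limit above $1$. Then, with probability tending to one,
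\[
D(x,y)=|f(x)-f(y)|=\sqrt{2-2e^{-|x-y|^2/2}}+o(1).
\]
If $|x-y|\to\infty$, the midpoint of $f(x)$ and $f(y)$ has norm close to $1/\sqrt2$, so the same identity already holds for $\alpha_\infty>9/8$. By contrast, Example~\ref{ex:fixed} shows that every fixed curve from $x$ to $y$ has expected length at least $(1-1/n)|x-y|$.
\end{example}

\section{Concluding remarks}

A high data dimension makes the length of each fixed curve predictable. For distances, the data dimension must be high \emph{relative to the latent dimension}. The expected metric overestimates long distances by a fraction of order $(d/n)^{2/3}$, and by an unbounded factor as $d/n\to1$. Once $d$ exceeds $n$ by a sufficient margin, geodesic distances contain no information beyond the Euclidean distances between decoded points. The Finsler metric of expected lengths \cite{PEEH23} has the same limitations, since in this model it is within a factor $1-1/n$ of the expected metric.

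Several questions remain. We have not shown that $\tau(d,n)$ converges when $d/n$ tends to a limit in $(0,1)$, and our upper and lower bounds near $d/n=1$ do not match. We do not know whether the identity $D(x,y)=|f(x)-f(y)|$ for typical pairs extends to all ratios above $1$. Finally, our results concern the RBF prior. Theorems~\ref{thm:critical} and~\ref{thm:flat} use the exact form \eqref{eq:goe} of its Hessian, so other kernels and posterior processes will need further arguments.

\begin{thebibliography}{99}

\bibitem{AGZ10} G.~W. Anderson, A.~Guionnet, and O.~Zeitouni. \emph{An Introduction to Random Matrices}. Cambridge University Press, 2010.

\bibitem{AHH18} G.~Arvanitidis, L.~K. Hansen, and S.~Hauberg. Latent space oddity: on the curvature of deep generative models. In \emph{ICLR}, 2018.

\bibitem{ABC13} A.~Auffinger, G.~Ben~Arous, and J.~\v{C}ern\'y. Random matrices and complexity of spin glasses. \emph{Comm. Pure Appl. Math.}, 66, 2013.

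\bibitem{BW09} R.~G. Baraniuk and M.~B. Wakin. Random projections of smooth manifolds. \emph{Found. Comput. Math.}, 9:51--77, 2009.

\bibitem{BD07} A.~J. Bray and D.~S. Dean. Statistics of critical points of Gaussian fields on large-dimensional spaces. \emph{Phys. Rev. Lett.}, 98:150201, 2007.

\bibitem{BI95} D.~Burago and S.~Ivanov. On asymptotic volume of tori. \emph{Geom. Funct. Anal.}, 5, 1995.

\bibitem{C08} K.~L. Clarkson. Tighter bounds for random projections of manifolds. In \emph{Symposium on Computational Geometry}, pages 39--48, 2008.

\bibitem{EH19} D.~Eklund and S.~Hauberg. Expected path length on random manifolds. \emph{arXiv:1908.07377}, 2019.

\bibitem{KA92} A.~R. Kerstein and W.~T. Ashurst. Propagation rate of growing interfaces in stirred fluids. \emph{Phys. Rev. Lett.}, 68:934, 1992.

\bibitem{K73} J.~F.~C. Kingman. Subadditive ergodic theory. \emph{Ann. Probab.}, 1, 1973.

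\bibitem{KTA17} S.~R. Krishnan, J.~E. Taylor, and R.~J. Adler. The intrinsic geometry of some random manifolds. \emph{Electron. Commun. Probab.}, 22, 2017.

\bibitem{LW10} T.~LaGatta and J.~Wehr. A shape theorem for Riemannian first-passage percolation. \emph{J. Math. Phys.}, 51, 2010.

\bibitem{LGG16} S.~Lahiri, P.~Gao, and S.~Ganguli. Random projections of random manifolds. \emph{arXiv:1607.04331}, 2016.

\bibitem{L05} N.~Lawrence. Probabilistic non-linear principal component analysis with Gaussian process latent variable models. \emph{J. Mach. Learn. Res.}, 6:1783--1816, 2005.

\bibitem{MK07} J.~R. Mayo and A.~R. Kerstein. Scaling of Huygens-front speedup in weakly random media. \emph{arXiv:physics/0702211}, 2007.

\bibitem{MK08} J.~R. Mayo and A.~R. Kerstein. Fronts in randomly advected and heterogeneous media and nonuniversality of Burgers turbulence: theory and numerics. \emph{arXiv:0712.2668}, 2007.

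\bibitem{M63} J.~Milnor. \emph{Morse Theory}. Princeton University Press, 1963.

\bibitem{MS23} A.~Montanari and E.~Subag. Solving overparametrized systems of random equations: I. Model and algorithms for approximate solutions. \emph{arXiv:2306.13326}, 2023.

\bibitem{PEEH23} A.~Pouplin, D.~Eklund, C.~H. Ek, and S.~Hauberg. Identifying latent distances with Finslerian geometry. \emph{Trans. Mach. Learn. Res.}, 2023. arXiv:2212.10010.

\bibitem{R15} B.~R\'ath. A short proof of the phase transition for the vacant set of random interlacements. \emph{Electron. Commun. Probab.}, 20, 2015.

\bibitem{S21} E.~Subag. Following the ground states of full-RSB spherical spin glasses. \emph{Comm. Pure Appl. Math.}, 74, 2021.

\bibitem{THVL14} A.~Tosi, S.~Hauberg, A.~Vellido, and N.~D. Lawrence. Metrics for probabilistic geometries. In \emph{UAI}, 2014.

\bibitem{V18} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

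\end{thebibliography}

\end{document}
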